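# A sharp prediction horizon for nilpotent differential-algebraic equations in terms of the input index

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how long the horizon $T$ of Model Predictive Control (MPC) without terminal constraints and costs must be for a single-input differential-algebraic equation that has only a nilpotent part. For one Jordan block with input index $\omega$ and stage cost $\|x\|^2$, the continuously re-optimized closed loop changes from unstable to stable at

$$T=\frac{\omega+1}{\pi}\log\frac{4(\omega+1)}{\pi j_0}+o(\omega),\qquad\omega\to\infty,$$

where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$. For a positive time shift $\delta$, the same transition occurs in $T-\delta/2$, within any window of width $O(\omega)$ around this value. Conversely, $T-\delta\ge C\omega\log(\omega+1)$ suffices for all nilpotent systems whose augmented weighting matrix is positive definite with bounded condition number. Hence $\omega\log\omega$ is the exact worst-case order in this class.

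**Keywords:** differential-algebraic equation, input index, model predictive control, stabilizing horizon, Riccati equation

## 1 Introduction

Let $N$ be a real nilpotent matrix and $b$ a real vector with $Nb\ne0$. Our object is the system

$$\boxed{\tfrac{\mathrm d}{\mathrm dt}Nx(t)=x(t)+bu(t).}\tag{DAE}$$

Ilchmann, Leben, Witschel and Worthmann [1] attach to it the *input index* $\omega=\max\{j\mid N^jb\ne0\}$. Throughout, we put

$$n:=\omega+1,\qquad [u]:=(u,\dot u,\dots,u^{(\omega)})^\top .$$

By [1], the solutions are $x=-(b,Nb,\dots,N^\omega b)[u]$ with $u\in\mathcal W^{\omega,1}_{\rm loc}$. They are described by the *augmented system* $\dot{\hat x}=\hat A\hat x+\hat b\hat u$, a chain of integrators with state $\hat x=(u,\dots,u^{(\omega-1)})^\top$ and input $\hat u=u^{(\omega)}$. A quadratic stage cost in $(x,u)$ becomes a quadratic form in $[u]$, with a symmetric matrix $\hat S\in\mathbb R^{n\times n}$. We assume $\hat S\succ0$ and obtain the problem

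$$\boxed{\text{Minimize }\int_0^T[u]^*\hat S\,[u]\,\mathrm dt\quad\text{for given }\hat x(0).}\tag{OCP}$$

MPC with *horizon* $T$ and *time shift* $\delta\in(0,T]$ solves (OCP), applies the result for time $\delta$, and repeats. By $\delta=0$ we mean continuous re-optimization: the static feedback that assigns to $\hat x$ the initial value of the optimal $\hat u$. The closed loop is called *stable* if all its solutions decay exponentially, and *unstable* if some solution grows exponentially.

The main example is a single Jordan block:

$$N=\begin{bmatrix}0&I_\omega\\0&0\end{bmatrix}\in\mathbb R^{n\times n},\qquad b=(0,\dots,0,1)^\top,\qquad\text{stage cost }\|x\|^2.\tag{JB}$$

Here $x=-(u^{(\omega)},\dots,u)^\top$ and $\hat S=I_n$, so Assumptions (A1)–(A5) of [1] hold.

MPC is the stated motivation of [1]. With the infinite-horizon value function as terminal cost, every horizon is stabilizing. It is pointed out in [1], with reference to [2], that the terminal ingredients can be dropped. We determine the price of doing so. For (JB), where all nonzero data equal one, the critical horizon is

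$$T_\omega:=\frac n\pi\log\frac{4n}{\pi j_0}$$

up to $o(\omega)$. No system (DAE) with a well-conditioned $\hat S$ requires a larger order.

Earlier work on the horizon falls into two groups. The first gives sufficient conditions, for ordinary differential equations [3, 4] and for differential-algebraic equations [2, 5]. The quantitative ones rest on bounds of the optimal value in terms of the current state, such as $V_\infty(\hat x)\le\Gamma\|\hat x\|^2$, and deteriorate as $\Gamma$ grows. For (JB), $\Gamma$ is exponential in $\omega$ (Remark 9). The second group concerns instability. Westenbroek et al. [4] obtain lower bounds on the horizon from unstable zero dynamics, which (JB) does not have. Chen, Ballance and Gawthrop [6] study a predictive law built from a Taylor expansion, whose lowest-order version fails beyond relative degree four. We know of no earlier lower bound, or matching upper bound, in terms of the input index.

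Several tools are borrowed. The boundary value problem of the standard Sobolev norm on an interval was solved explicitly by Watanabe et al. [7] in work on embedding constants. Lemma 1 is a form of this solvability. The Cauchy-type determinants in Proposition 2 are of the kind used for reflectionless potentials [8]. Lemma 4 is related to the Schur flow [9], and the kernel in Lemma 5 is a relative of one that is linked to Bessel functions in [10]. We also use a Bode-type integral and the exponential weights of Combes and Thomas [11].

Section 2 solves (OCP) for (JB). Section 3 studies the resulting feedback as $T$ and $\omega$ vary. Section 4 states the bounds on the horizon, and Section 5 lists what remains open. Appendix A collects the classical facts that we use, and Appendix B contains the longer proofs.

**Notation.** Initial values and trajectories may be complex. The optimal value of (OCP) is $V_T(\hat x)=\hat x^*P(T)\hat x$. We put $v(s)=(1,s,\dots,s^{\omega-1})^\top$ and $w(s)=(1,s,\dots,s^\omega)^\top$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the Euclidean or spectral, the Frobenius and the trace norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

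## 2 Optimal control of a Jordan block

Sections 2 and 3 concern (JB). For $k=1,\dots,\omega$ define

$$\theta_k=\frac{k\pi}n,\qquad\kappa_k=\sin\theta_k,\qquad\lambda_k=ie^{i\theta_k},\qquad\mu_k=ie^{-i\theta_k}=-\bar\lambda_k=-1/\lambda_k .$$

Thus $\operatorname{Re}\mu_k=-\operatorname{Re}\lambda_k=\kappa_k$. Let $K,\Lambda,M$ be the diagonal matrices with entries $\kappa_k,\lambda_k,\mu_k$. The real polynomial $p_\infty(s)=\prod_k(s-\lambda_k)$ satisfies

$$p_\infty(s)p_\infty(-s)=\sum_{j=0}^\omega(-s^2)^j.\tag{1}$$

**Lemma 1.** *The functions $u_k(t)=\lambda_ke^{\lambda_k(t-T)}-\mu_ke^{\mu_k(t-T)}$, $k=1,\dots,\omega$, form a basis of the optimal inputs on $[0,T]$. Their initial states form a basis of $\mathbb C^\omega$.*

*Proof.* Let $h$ have zero initial state and let $s\in\{\lambda_k,\mu_k\}$. Since (1) vanishes at $s$, integration by parts and summation of a geometric series give

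$$\sum_{j=0}^\omega\int_0^Ts^{j+1}e^{s(t-T)}h^{(j)}(t)\,\mathrm dt=\sum_{m=0}^{\omega-1}h^{(m)}(T)\,\frac{s^{m+1}-(-1/s)^{m+1}}{s+1/s}.$$

The right-hand side is invariant under $s\mapsto-1/s$. Hence $u_k$ satisfies the optimality condition (F1) of Appendix A. The $u_k$ are linearly independent, and an optimal input with zero initial state vanishes. $\square$

The closed loop is governed by the matrix $H(T)$ with entries

$$H_{jk}(T)=\frac{\sqrt{\kappa_j\kappa_k}\;\bar g_jg_k}{\bar\mu_j+\mu_k},\qquad g_k=\frac{\mu_kp_\infty(\mu_k)}{\sqrt n}\,e^{-\kappa_kT}.\tag{2}$$

It is positive definite, being the Gram matrix of the functions $\sqrt{\kappa_k}g_ke^{-\mu_kt}$ in $L^2(0,\infty)$. Moreover, $H(T+t)=e^{-Kt}H(T)e^{-Kt}$, so $\|H(T)\|$ is non-increasing.

Let $A_T=\hat A-\hat b\hat b^\top P(T)$ be the closed-loop matrix for $\delta=0$, with characteristic polynomial $p_T(s)=s^\omega+\hat b^\top P(T)v(s)$. For $\delta>0$, let $\Phi_{T,\delta}$ be the closed-loop map $\hat x(0)\mapsto\hat x(\delta)$.

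**Proposition 2.**

(i) *With $D_0(s)=(sI-M)(sI-\Lambda)^{-1}$,*

$$p_T(s)=p_\infty(s)\,\frac{\det(I+H(T)D_0(s))}{\det(I+H(T))}.\tag{3}$$

(ii) *For $\delta>0$, a number $z$ with $|z|\ge1$ is an eigenvalue of $\Phi_{T,\delta}$ if, and only if,*

$$\det\big(I+H(T-\delta/2)D_\delta(z)\big)=0,\qquad D_\delta(z):=e^{-K\delta}(zI-e^{M\delta})(zI-e^{\Lambda\delta})^{-1}.$$

(iii) *If $\delta\in[0,T]$ and $\|H(T-\delta/2)\|<1$, then the closed loop is stable.*

*Proof.* Differentiating (1) at $\lambda_j$ gives $1/p_\infty'(\lambda_j)=\lambda_j^2\kappa_j\overline{p_\infty(\mu_j)}/n$. In the basis $\mathbf e_j=\sqrt{\kappa_j}\lambda_jv(\lambda_j)$, Lagrange interpolation at the $\lambda_j$ therefore reads

$$-\sqrt{\kappa_k}\,\mu_kv(\mu_k)=\sum_jH_{jk}(0)\,\mathbf e_j .$$

Consequently, the state of the optimal input $u=\sum_kd_k\sqrt{\kappa_k}\,e^{iT\cos\theta_k}u_k$ has the coordinates

$$e^{KT}\big(e^{\Lambda t}+H(T)e^{Mt}\big)d\tag{4}$$

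at time $t$. With $H=H(T)$, the matrices $A_T$ and $\Phi_{T,\delta}$ are thus similar to $(\Lambda+HM)(I+H)^{-1}$ and $(e^{\Lambda\delta}+He^{M\delta})(I+H)^{-1}$, respectively. This proves (i). Together with $H=e^{-K\delta/2}H(T-\delta/2)e^{-K\delta/2}$, it proves (ii).

The $k$th diagonal entry of $D_\delta(z)$ is

$$\frac{r_kz_k-1}{z_k-r_k},\qquad r_k=e^{-\kappa_k\delta},\quad z_k=ze^{-i\delta\cos\theta_k}.\tag{5}$$

Hence $\|D_\delta(z)\|\le1$ for $|z|\ge1$. Likewise $\|D_0(s)\|\le1$ for $\operatorname{Re}s\ge0$, and (iii) follows. $\square$

**Example 3.** For $\omega=1$ we have $H=e^{-2T}$ and $p_T(s)=s+\tanh T$. For $\omega=2$ and $E=e^{-\sqrt3T}$,

$$p_T(s)=s^2+\frac{\sqrt3(1-E^2)\,s+(1-E)^2}{1+4E+E^2}.$$

In both cases every $T>0$ is stabilizing for $\delta=0$. The obstruction studied here is not visible at these indices. $\diamond$

## 3 The predictive control as a feedback

The Riccati equation for $P(T)$ reduces to a closed equation for the feedback gains. Write $p=p_T$, $q(s)=s^\omega p(1/s)$ and $\gamma=p(0)$. At $T=0$ we have $p=s^\omega$ and $q=1$. Call a function $F$ *balanced* if $F(\lambda_k)=F(\mu_k)$ for all $k$.

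**Lemma 4.** *The function $q(s)e^{-sT}$ is balanced, and*

$$s\,\partial_Tp=p-\gamma q,\qquad\partial_Tq=s(q-\gamma p),\tag{6}$$

$$q(s)q(-s)+s^2p(s)p(-s)=1-(-s^2)^n.\tag{7}$$

*All zeros of $p$ lie in the open unit disc, so $B=p/q$ is a finite Blaschke product.*

*Proof.* Every optimal input satisfies $p(\mathrm d/\mathrm dt)u(0)=0$. By Lemma 1, this says that $F_1=sp\,e^{-sT}$ is balanced. Lemma 1 also shows that a polynomial $r$ of degree less than $\omega$ vanishes if $sr\,e^{-sT}$ is balanced.

By complex conjugation, $F_1(1/s)=s^{-n}q(s)e^{-T/s}$ is balanced. So are $s^n$ and $s-1/s$, and hence $F_2=qe^{-sT}$. Therefore

$$\partial_TF_1+(s-1/s)F_1+\gamma F_2=(s\,\partial_Tp-p+\gamma q)\,e^{-sT}$$

is balanced. The polynomial on the right has degree at most $\omega$ and vanishes at $0$, so it is zero. This is the first equation in (6). The second follows on replacing $s$ by $1/s$.

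By (6), the left-hand side of (7) is independent of $T$, and (7) holds at $T=0$.

On the unit circle $|p|=|q|$. For fixed $s\neq0$, the pair $(p,q)$ solves the linear system (6) with nonzero initial value, so $p$ and $q$ cannot vanish together. The zeros of $p$ start at $0$ and therefore never reach the circle. $\square$

For large $\omega$, the appropriate measure of the horizon is

$$a=a(T):=\frac{4n}\pi e^{-\pi T/n},\qquad\text{so that }a(T_\omega)=j_0 .$$

Define an operator $\mathcal H(a)$ on $\ell^2$ by

$$\mathcal H_{jk}(a)=\frac{h_jh_k}{j+k},\qquad h_k=\frac{\sqrt k\,(a/2)^k}{k!},\qquad j,k\ge1 .$$

We embed $\mathbb C^\omega$ in $\ell^2\oplus\ell^2$ by sending an index $k\le n/2$ to position $k$ of the first copy, and an index $k>n/2$ to position $n-k$ of the second.

**Lemma 5.**

(i) *We have $H_{kk}=H_{n-k,n-k}$. For $k\le n/2$,*

$$H_{kk}\ge\tfrac12\Big(\frac a{3k}\Big)^{2k},\qquad\text{and}\qquad H_{kk}\le\Big(\frac{9a}k\Big)^k\ \text{ if }k\ge a/4 .$$

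(ii) *If $\omega\to\infty$ and $a(T)\to a_0\in(0,\infty)$, then, after conjugation by diagonal unitary matrices, $H(T)\to\mathcal H(a_0)\oplus\mathcal H(a_0)$ in trace norm.*

(iii) *$\|\mathcal H(a)\|$ is strictly increasing in $a$, and $\|\mathcal H(j_0)\|=1$.*

The proof is in Appendix B.

## 4 Stabilizing horizons

We can now state the main result.

**Theorem 6.** *Consider (JB) and let $0<\varepsilon<L$. There is $\omega_0$ such that the following holds for all $\omega\ge\omega_0$, $T>0$ and $\delta\in[0,T]$.*

(i) *If $T-\delta/2\ge T_\omega+\varepsilon n$, the closed loop is stable.*

(ii) *If $T_\omega-Ln\le T-\delta/2\le T_\omega-\varepsilon n$, the closed loop is unstable.*

(iii) *For every $T\in(0,T_\omega-\varepsilon n]$, the closed loop is unstable for $\delta=0$ and for all $\delta$ below a positive bound that depends on $\omega$ and $T$.*

The next result shows that (JB) is extremal up to a constant factor.

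**Theorem 7.** *There is an absolute constant $C$ with the following property. Consider any system (DAE) with input index $\omega\ge1$, and suppose that $\hat S\succ0$ has condition number at most $\chi$. Then the closed loop is stable whenever*

$$T-\delta\ge C\sqrt\chi\,n\log(\chi n).$$

Both theorems are proved in Appendix B. Theorem 6(ii) and Theorem 7 give the following.

**Corollary 8.** *Fix $\chi\ge1$ and $\delta\ge0$. Let $\mathcal T(\omega)$ be the supremum of the horizons that fail to stabilize some system covered by Theorem 7. Then, as $\omega\to\infty$,*

$$\big(1/\pi+o(1)\big)\,\omega\log\omega\le\mathcal T(\omega)\le\big(C\sqrt\chi+o(1)\big)\,\omega\log\omega .$$

**Remark 9.**

(a) For (JB), the identity (F3) at $s=1$ and the bound $|1-\lambda_k|^2\ge2$ give $\|P(\infty)\|\ge(2^\omega-n)/(2\omega)$. An estimate of the horizon that grows like a positive power of the constant $\Gamma$ from the introduction is therefore exponentially conservative here.

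(b) Constraints $Fx+gu\le\mathbb 1$, as considered in [1], are inactive along optimal solutions with small initial state. Thus the origin remains unstable in the cases (ii) and (iii) of Theorem 6 if such constraints are added.

(c) The bound on $\chi$ cannot be omitted. Replacing $N$ in (JB) by $\sigma N$, $\sigma>0$, multiplies all times by $\sigma$ and does not change $\omega$. $\diamond$

## 5 Conclusions and Outlook

The input index of [1] limits how short the horizon can be once terminal ingredients are dropped. For nilpotent systems with well-conditioned augmented weights, the worst-case order is $\omega\log\omega$. For a Jordan block, the first two terms of the threshold are explicit, and a longer time shift raises the threshold.

Three questions remain open. For a fixed $\delta>0$, we have not excluded stabilizing horizons far below $T_\omega$, since Theorem 6(iii) covers only small shifts. We do not know the optimal dependence on $\chi$ in Theorem 7. Finally, we have not treated systems whose quasi-Weierstraß form also has an ordinary differential part.

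## Appendix A. Facts from linear-quadratic control

Let $\hat S\succ0$ have last row $(\hat h^\top,\hat r)$. We use the following classical facts; see [12] and the appendix of [1].

**(F1)** For each initial state and each $T\in(0,\infty]$ the optimal input is unique. It satisfies

$$\hat u(t)=-\hat r^{-1}\big(\hat b^\top P(T-t)+\hat h^\top\big)\hat x(t),$$

where $P$ solves the differential Riccati equation with $P(0)=0$ and increases to $P(\infty)$. For $T=\infty$ this feedback is stabilizing. For $T<\infty$, an input $u\in\mathcal W^{\omega,2}(0,T)$ is optimal if, and only if, $\int_0^T[h]^*\hat S[u]\,\mathrm dt=0$ for all $h\in\mathcal W^{\omega,2}(0,T)$ with zero initial state.

**(F2)** If $\hat S=I$ and $u$ is optimal on $[0,T]$, then $\partial_TV_T(\hat x(0))=\|[u](T)\|^2$. Indeed, $\ddot P=A_T^\top\dot P+\dot PA_T$, so $\hat x(t)^*\dot P(T-t)\hat x(t)$ is constant. Moreover, $\dot P(0)=I$ and $\hat u(T)=0$.

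**(F3)** Let $\tilde p$ be the characteristic polynomial of the optimal closed loop for $T=\infty$. Completing the square along $u=e^{st}$ gives

$$2\operatorname{Re}(s)\,V_\infty(v(s))+w(s)^*\hat Sw(s)=\hat r\,|\tilde p(s)|^2 .$$

For $\hat S=I$, comparison with (1) shows that $\tilde p=p_\infty$. In particular, $V_\infty(\hat b)=\sum_k\kappa_k\le n$ in this case.

## Appendix B. Proofs

### Proof of Lemma 5

(i) The symmetry follows from $\mu_{n-k}=\bar\mu_k$. We have $H_{kk}=|g_k|^2/2$ and $|\mu_k-\lambda_j|=2\sin\frac{\theta_j+\theta_k}2$. By (1), $\sqrt n=|p_\infty(i)|=\prod_j2\sin\frac{\theta_j}2$. Cancelling common factors, with $\theta_0=0$, we obtain

$$|g_k|=e^{-\kappa_kT}\prod_{j=1}^k\frac{\cos(\theta_{j-1}/2)}{\sin(\theta_j/2)}=\frac{e^{-\kappa_kT}}{\cos(\theta_k/2)}\prod_{j=1}^k\cot\frac{\theta_j}2 .\tag{8}$$

Let $k\le n/2$. The first expression gives $|g_k|\ge(a/(2\sqrt2))^k/k!\ge(a/(3k))^k$.

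For the upper bound put $\sigma=\kappa_k/\theta_k\in[1/2,1]$ and note that $e^{-\pi T/n}=\theta_ka/(4k)$. The second expression in (8) and $k!\ge(k/e)^k$ give

$$|g_k|\le\sqrt2\,\Big(2e\,\theta_k^{\sigma-1}\Big(\frac a{4k}\Big)^{\sigma}\Big)^k .$$

Since $0\le1-\sigma\le\theta_k^2/6$, we have $2e\,\theta_k^{\sigma-1}\le2e^{1+1/(12e)}<6$. For $k\ge a/4$ this yields $|g_k|^2\le2(9a/k)^k$.

(ii) Conjugation replaces $g_k$ by $|g_k|$. As $T=O(n\log n)$, formula (8) gives $|g_k|\to(a_0/2)^k/k!$ for fixed $k$. For fixed positions $j,k$ in the same copy, the remaining factor in (2) tends to $\sqrt{jk}/(j+k)$. For positions in different copies it tends to $0$, because the denominator tends to $\pm2i$. Thus the entries converge.

By (i), the traces are bounded and their tails are uniformly small. For a coordinate projection $\Pi$ and $H\succeq0$,

$$\|H-\Pi H\Pi\|_1\le2\big(\operatorname{tr}H\cdot\operatorname{tr}((I-\Pi)H)\big)^{1/2}.$$

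Convergence in trace norm follows.

(iii) Replacing $a$ by $a'>a$ multiplies each of the positive entries by at least $(a'/a)^2$. This proves monotonicity.

Now let $a=j_0$, and for $\nu\ge0$ put

$$\varphi(\nu)=\sum_{m\ge0}\frac{(-a^2/4)^m}{m!\,(\nu+1)\cdots(\nu+m)},$$

which is a positive multiple of $J_\nu(a)$. Insert the partial fractions

$$\frac1{(\nu+1)\cdots(\nu+m)}=\sum_{k=1}^m\frac{(-1)^{k-1}}{(k-1)!\,(m-k)!\,(\nu+k)}$$

and interchange the absolutely convergent sums. The result is

$$\varphi(\nu)=1-\sum_{k\ge1}\frac{h_k^2\varphi(k)}{\nu+k}.$$

Subtracting $\varphi(0)=0$ gives

$$\frac{\varphi(j)}j=\sum_{k\ge1}\frac{h_k^2}{j+k}\,\frac{\varphi(k)}k .$$

So $(h_k\varphi(k)/k)_k\in\ell^2$ is an eigenvector of $\mathcal H(j_0)$ with eigenvalue $1$. Its entries are positive, because the first positive zero of $J_k$ exceeds $j_0$ for $k\ge1$. Schur's test gives $\|\mathcal H(j_0)\|=1$. $\square$

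### Proof of Theorem 6(i) and (ii)

(i) By Lemma 5,

$$\|H(T-\delta/2)\|\le\|H(T_\omega+\varepsilon n)\|\to\|\mathcal H(j_0e^{-\pi\varepsilon})\|<1 .$$

Now apply Proposition 2(iii).

(ii) It suffices to show that every sequence of admissible triples $(\omega,T,\delta)$ with $\omega\to\infty$ contains an unstable one. Passing to a subsequence, assume that $a(T-\delta/2)\to a_0\in(j_0,\infty)$, and write $\mathcal H=\mathcal H(a_0)$. Since $\delta\le T$, we have $\delta=O(n\log n)$.

*Step 1: Rescaling.* Put $t_k=\tanh(\kappa_k\delta/2)$. If $\delta=0$, read $t_k/t_1$ as $\kappa_k/\kappa_1$. For $\operatorname{Re}\nu>0$ define

$$D(\nu)=D_\delta\Big(e^{i\delta}\frac{1+t_1\nu}{1-t_1\nu}\Big)\ \text{ if }\delta>0,\qquad D(\nu)=D_0(i+\kappa_1\nu)\ \text{ if }\delta=0,$$

and $F_\omega(\nu)=\det(I+H(T-\delta/2)D(\nu))$. The entries of $D$ are holomorphic and bounded by one. If $\delta>0$, then $D(1/t_1)=e^{-K\delta}$ and so $F_\omega(1/t_1)\ge1$. By Proposition 2, any zero of $F_\omega$ implies instability.

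Pass to a subsequence along which $t_1\to t_*\in[0,1]$, $t_k/t_1\to\eta_k\in[1,k]$ for each $k$, and each entry of $D$, indexed as in $\ell^2\oplus\ell^2$, converges locally uniformly. Call the limit $D_+\oplus D_-$. By Lemma 5(ii), $F_\omega$ converges locally uniformly to

$$F=\det(I+\mathcal HD_+)\det(I+\mathcal HD_-).$$

*Step 2: $F$ has a zero.* For $\delta>0$ and fixed $k$, the entry (5) equals $(\zeta-t_k)/(\zeta+t_k)$, where

$$\zeta=\frac{t_1\nu+i\phi}{1+i\phi t_1\nu},\qquad\phi=\tan\frac{(1-\cos\theta_k)\delta}2=O(\delta/n^2).$$

As $t_1\ge c\min\{1,\delta/n\}$, we have $\phi/t_1\to0$ and $\zeta/t_1\to\nu$. Hence

$$D_+(\nu)=\operatorname{diag}\Big(\frac{\nu-\eta_k}{\nu+\eta_k}\Big).$$

For $\delta=0$ this formula is immediate.

For real $\nu>0$, the compact self-adjoint operator $\mathcal H^{1/2}D_+(\nu)\mathcal H^{1/2}$ is norm continuous in $\nu$. It tends to $-\mathcal H$ as $\nu\to0$ and to $\mathcal H\succeq0$ as $\nu\to\infty$. Since $\|\mathcal H\|>1$, it has the eigenvalue $-1$ for some $\nu>0$. There $F(\nu)=0$.

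*Step 3: $F\not\equiv0$.* If $t_*>0$, then $F(1/t_*)\ge1$. Let $t_*=0$ and fix a real $\nu>0$. For $\delta>0$ and large $\omega$, formula (5) gives, for every $k$,

$$|D_{kk}(\nu)-1|\le(1-r_k)\frac{|z|+1}{|z|-1}\le\frac{2t_k}{t_1\nu}.$$

The final bound holds for $\delta=0$ as well. Since $t_k=t_{n-k}$, both $D_+(\nu)$ and $D_-(\nu)$ tend strongly to $I$ as $\nu\to\infty$. Thus $F(\nu)\to\det(I+\mathcal H)^2\ge1$.

By Hurwitz's theorem, $F_\omega$ has a zero for large $\omega$. $\square$

### Proof of Theorem 6(iii)

Let $s_1,\dots,s_\omega$ be the zeros of $p=p_T$, and define

$$Y=\sum_k\kappa_k+\sum_js_j,\qquad\Delta=\sum_j(1-|s_j|).$$

**Lemma 10.** *With $a=a(T)$, the following holds.*

(a) *If $a\ge C$, then $Y\ge ca^2/n$.*

(b) *If $1\le a\le cn$, then $\Delta\le Ca^3/n^2$.*

(c) *If $\operatorname{Re}s_j\le0$ for all $j$, then $Y\le C\big(\sqrt\Delta+\Delta\log(e\omega/\Delta)\big)$.*

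*Proof.* Put $W=H(I+H)^{-1}$, so that $(W^2)_{kk}\le W_{kk}\le\min\{1,H_{kk}\}$. Split the indices according to whether $\min\{k,n-k\}\le18a$. Lemma 5(i) gives

$$\sum_k\kappa_k^mW_{kk}\le C\,\frac{a^{m+1}+a}{n^m},\qquad m=1,2,\tag{9}$$

where the indices with $\min\{k,n-k\}>18a$ contribute at most $Ca/n^m$. The same splitting shows that $\|WK\|\le Ca/n$ for $a\ge1$.

(a) The matrix $A_T$ is similar to $(I+H)^{-1}(\Lambda+HM)=\Lambda+2WK$. Taking traces yields

$$Y=2\operatorname{tr}(WK)=-\partial_T\log\det(I+H).$$

Since $q'(0)=-\sum_js_j$, equation (6) gives $\partial_TY=\gamma^2-1\le0$. Together with (9), this implies, for $a\ge1$ and any $R>0$,

$$\log\det(I+H(T))=\int_T^\infty Y\,\mathrm dt\le Rn\,Y(T)+Ca^2e^{-\pi R}.\tag{10}$$

For a lower bound let $m=\lfloor a/(3e^8)\rfloor\le n/2$. The determinant $\det(I+H)$ is at least the leading $m\times m$ minor of $H$. By Cauchy's formula, this minor equals

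$$\prod_{k\le m}H_{kk}\prod_{j<k\le m}\frac{|\mu_j-\mu_k|^2}{|\bar\mu_j+\mu_k|^2}.$$

The first product is at least $2^{-m}e^{8m(m+1)}$, by Lemma 5(i). Further,

$$\frac{|\mu_j-\mu_k|}{|\bar\mu_j+\mu_k|}\ge\frac{k-j}{\pi m},\qquad\frac{(k-1)!}{(\pi m)^{k-1}}\ge e^{-\pi m},$$

so the second product is at least $e^{-2\pi m^2}$. Hence $\log\det(I+H)\ge m^2\ge ca^2$ for $a\ge C$. Choosing a large absolute constant $R$ in (10) proves (a).

(b) By (3), $|\gamma|=|\det(I+X)|$ with $X=W(D_0(0)-I)$. The diagonal entries $e^{-2i\theta_k}-1$ of $D_0(0)-I$ have modulus $2\kappa_k$ and real part $-2\kappa_k^2$. For $1\le a\le cn$ we therefore have $\|X\|=2\|WK\|\le1/2$. Apply the inequality $\log|1+z|\ge\operatorname{Re}z-|z|^2$ to the eigenvalues of $X$. This gives

$$\Delta\le-\log|\gamma|\le-\operatorname{Re}\operatorname{tr}X+\|X\|_F^2\le6\sum_k\kappa_k^2W_{kk},$$

and (9) proves (b).

(c) A real monic polynomial $r$ of degree $\omega$ with zeros $z_j$ satisfies

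$$\int_0^\infty\log\big(|r(i\xi)|^2\xi^{-2\omega}\big)\,\mathrm d\xi=\pi\sum_j|\operatorname{Re}z_j| .$$

Under the hypothesis of (c), therefore, $\pi Y=\int_0^\infty\log|(p_\infty/p)(i\xi)|^2\,\mathrm d\xi$.

For $0<\xi<1$, equations (1) and (7) give

$$Q(\xi):=\Big|\frac{p_\infty(i\xi)}{q(i\xi)}\Big|^2=1+\frac{\xi^2(1-|B(i\xi)|^2)}{1-\xi^2}.$$

The function $|p_\infty/p|^2$ equals $Q(\xi)/|B(i\xi)|^2$ at $i\xi$, and it equals $Q(\xi)$ at $i/\xi$. Thus

$$\pi Y=\int_0^1(1+\xi^{-2})\log Q(\xi)\,\mathrm d\xi+\int_0^1\log|B(i\xi)|^{-2}\,\mathrm d\xi .\tag{11}$$

Summing over the Blaschke factors, we find

$$1-|B(i\xi)|^2\le\sum_j\frac{(1-|s_j|^2)(1-\xi^2)}{|1-i\xi\bar s_j|^2}\le\frac{2\Delta(1-\xi^2)}{(1-\xi)^2}.$$

With $y=1/\xi-1$, the first integral in (11) is therefore at most

$$2\int_0^\infty\log(1+2\Delta/y^2)\,\mathrm dy=2\pi\sqrt{2\Delta}.$$

For the second, put $t=1-\xi$ and $d_j=1-|s_j|$. Then

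$$|B(i\xi)|^{-2}=\prod_j\Big(1+\frac{(1-|s_j|^2)(1-\xi^2)}{|i\xi-s_j|^2}\Big)\le\prod_j\Big(\frac{t+d_j}{t-d_j}\Big)^2 .$$

So the second integral is at most $C\sum_jd_j\log(e/d_j)$. By concavity, this is at most $C\Delta\log(e\omega/\Delta)$. $\square$

We turn to Theorem 6(iii). Since $(\Phi_{T,\delta}-I)/\delta\to A_T$ as $\delta\to0$, it suffices to find a zero of $p_T$ with positive real part. Suppose, to the contrary, that along a sequence with $\omega\to\infty$ and $0<T\le T_\omega-\varepsilon n$ all zeros satisfy $\operatorname{Re}s_j\le0$.

By part (ii), $a=a(T)\to\infty$. We may assume that $\tau=T/\omega$ converges to some $\tau_0\in[0,\infty]$. We shall use the following observation.

$(*)$ *There is no compactly supported probability measure $\mathfrak m$ on $\{\operatorname{Re}z\le0\}$ with $\int z\,\mathrm d\mathfrak m=-\sigma<0$ and $\int z^m\,\mathrm d\mathfrak m=0$ for all $m\ge2$.*

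Indeed, such a measure would have $\int e^{3z/\sigma}\,\mathrm d\mathfrak m=-2$, although the integrand has modulus at most one.

**Case 1: $\tau_0=\infty$.** Then $a/n\to0$, and Lemma 10 gives

$$c\,\frac{a^2}n\le Y\le C\Big(\frac{a^{3/2}}n+\frac{a^3}{n^2}\log\frac na\Big)=o\Big(\frac{a^2}n\Big),$$

a contradiction.

**Case 2: $\tau_0=0$.** Consider $B$ and $\gamma=B(0)$ as functions of the horizon $t\in[0,T]$. By (6),

$$\partial_tB=\frac{B-\gamma}s-sB(1-\gamma B).$$

Hence $|\partial_tB|\le4\max\{|B|,|\gamma|\}/|s|$ for $0<|s|\le1$. Apply Gronwall's inequality to $\max_{|s|=4\tau}|B|$, which dominates $|\gamma|$. This gives

$$|\gamma(t)|\le(4\tau)^\omega e^\omega\le(11\tau)^\omega,\qquad0\le t\le T .$$

Fix $s$ with $20\tau\le|s|\le1$. Initially $|B(s)|>|\gamma|$. As long as $|B(s)|\ge|\gamma|$, we have

$$|B(s)|\ge|s|^\omega e^{-4T/|s|}\ge(16\tau)^\omega>|\gamma| .$$

So this inequality persists up to $t=T$, and all zeros satisfy $|s_j|<20\tau$.

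By (6), $\partial_t\log q=s-\gamma sB$. Thus $|\log q(s)-Ts|\le T(11\tau)^\omega$ in the unit disc. Since $\log q(s)=-\sum_{m\ge1}s^m\sum_js_j^m/m$, Cauchy's estimates give

$$\frac1\omega\sum_j\frac{s_j}\tau\to-1,\qquad\Big|\frac1\omega\sum_j\Big(\frac{s_j}\tau\Big)^m\Big|\le m\tau^{1-m}(11\tau)^\omega\to0\quad(m\ge2).$$

A weak limit of the empirical measures of the points $s_j/\tau$ contradicts $(*)$.

**Case 3: $0<\tau_0<\infty$.** Now $a/n$ has a positive limit, so Lemma 10(a) and (c) imply

$$\liminf\Delta/\omega>0 .\tag{12}$$

Pass to a subsequence along which the empirical measures of the $s_j$ converge weakly to a measure $\mathfrak m$ on the closed left half disc. Then

$$U_\omega(s):=\frac{\log|q(s)|-T\operatorname{Re}s}\omega\;\longrightarrow\;U(s):=\int\log|1-zs|\,\mathrm d\mathfrak m(z)-\tau_0\operatorname{Re}s$$

locally uniformly on $\{|s|<1\}\cup\{\operatorname{Re}s>0\}$, and $U$ is harmonic there. We show that $U=0$.

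*Step 1: The imaginary diameter.* For real $|\xi|<1$, equation (7) and $|p|\le|q|$ give

$$1-\xi^{2n}\le|q(i\xi)|^2\le(1-\xi^2)^{-1}.$$

Hence $U(i\xi)=0$.

*Step 2: An identity on the circle.* Let $f(s)=sB(s)$. On the unit circle, the argument of $f$ increases at the rate

$$\rho(s)=1+\sum_j\frac{1-|s_j|^2}{|s-s_j|^2}\ge1+\frac\Delta4 .$$

Put $\lambda=ie^{i\theta}$ and $\mu=ie^{-i\theta}$, and write $f(\lambda)/f(\mu)=e^{i\psi(\theta)}$ with $\psi$ continuous and $\psi(0)=0$. Then $\psi'=\rho(\lambda)+\rho(\mu)$.

Since $q(-\lambda)=(-\lambda)^\omega p(\mu)$ and $p(-\lambda)=(-\lambda)^\omega q(\mu)$, the left-hand side of (7) at $s=\lambda$ equals $(-\lambda)^\omega\lambda\,q(\lambda)q(\mu)(f(\lambda)-f(\mu))$. Taking moduli yields

$$|q(\lambda)q(\mu)|\,|\sin(\psi(\theta)/2)|=|\sin n\theta| .$$

As $\psi$ is strictly increasing, it follows that $\psi(\theta_k)=2\pi k$ and $|q(\lambda_k)q(\mu_k)|\,\psi'(\theta_k)=2n$. Because $qe^{-sT}$ is balanced, the latter identity reads

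$$e^{2\omega U_\omega(\mu_k)}\big(\rho(\lambda_k)+\rho(\mu_k)\big)=2n .\tag{13}$$

*Step 3: The right semicircle.* By (13), $U\le0$ on the open right semicircle. Suppose that $U(ie^{-i\theta})<0$ on a nondegenerate compact interval in $(0,\pi)$. Let $\theta_l,\dots,\theta_{l'}$ be the nodes in that interval.

At these nodes $\rho(\mu_k)=O(\omega)$, because all $s_j$ lie in the closed left half-plane. By (13), $\rho(\lambda_k)$ is exponentially large in $\omega$, uniformly in $k$. Since $\rho(\lambda_k)\le1+\sum_j2/|\lambda_k-s_j|$, some zero of $p$ lies exponentially close to each of these $\lambda_k$.

These zeros are distinct. For $l<k<l'$, the Poisson kernel of such a zero contributes $2\pi-o(1)$ to the integral of $\rho(ie^{i\theta})$ over $[\theta_l,\theta_{l'}]$, uniformly in $k$. Adding the integral of $\rho(ie^{-i\theta})\ge\Delta/4$, we get

$$2\pi(l'-l)=\psi(\theta_{l'})-\psi(\theta_l)\ge(2\pi-o(1))(l'-l-1)+(\theta_{l'}-\theta_l)\frac\Delta4 .$$

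Thus $\Delta=o(\omega)$, contrary to (12). Hence $U=0$ on the open right semicircle.

*Step 4: Conclusion.* The function $U$ vanishes on the boundary of the right half disc, except possibly at $\pm i$. In the half disc,

$$\max\{1-|s|,\operatorname{Re}s\}\le|1-zs|\le2\qquad\text{for }z\in\operatorname{supp}\mathfrak m,$$

so $|U|$ grows at most logarithmically at $\pm i$. By the maximum principle, $|U|$ is bounded by every positive multiple of $\operatorname{Re}\big((s-i)^{-1/2}+(s+i)^{-1/2}\big)$.

So $U=0$ in the half disc, and hence in the whole disc. Its Taylor coefficients give $\int z\,\mathrm d\mathfrak m=-\tau_0$ and $\int z^m\,\mathrm d\mathfrak m=0$ for $m\ge2$. This contradicts $(*)$ and completes the proof. $\square$

### Proof of Theorem 7

Scale the cost so that $I\preceq\hat S\preceq\chi I$. Let $V^I_T$ be the optimal value for the weight $I$, and put $T_0=5n\log n$.

*Step 1: $V_\infty^I\le4V^I_{T_0}$.* For $T\ge3n\log n$ we have $a\le(4/\pi)n^{1-3\pi}$, and Lemma 5(i) gives $\operatorname{tr}H\le20a$. Hence $G=K^{1/2}HK^{-1/2}$ satisfies $\|G\|\le20a\sqrt n\le1/2$.

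Since $u_k^{(j)}(T)=2i^{j+2}\sin((j+1)\theta_k)$, the vectors $[u_k](T)$ are orthogonal with squared norm $2n$. Fix an initial state with coordinate vector $\mathbf c$ in the basis $(\mathbf e_j)$. By (F2) and (4),

$$\partial_TV^I_T=2n\|K^{1/2}d\|^2=2n\big\|(I+G)^{-1}e^{-KT}K^{1/2}\mathbf c\big\|^2 .$$

Consequently,

$$\partial_TV_T^I\le9e^{-2\kappa_1(T-T')}\,\partial_{T'}V^I_{T'}\qquad\text{for }T\ge T'\ge3n\log n .$$

Integrate over $T\ge T_0$ and average over $T'\in[T_0-n,T_0]$. Since $\kappa_1\ge2/n$, this gives $V^I_\infty-V^I_{T_0}\le\frac94V^I_{T_0}$.

*Step 2: A decaying comparison input.* Put $\beta=1/(8\sqrt\chi\,n)$ and $R=T-\delta\ge T_0$, and define

$$\|h\|_\beta^2=\int_0^Re^{2\beta t}[h]^*\hat S[h]\,\mathrm dt .$$

Let $Z$ be the $n\times n$ matrix with subdiagonal $(1,\dots,\omega)$ and no other nonzero entries. Then $\|Z\|=\omega$, and Leibniz's rule reads $[e^{\sigma t}h]=e^{\sigma t}e^{\sigma Z}[h]$.

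Fix $\xi\in\mathbb R$. Let $y_0$ be the infinite-horizon optimal input for the weight $I$ and the initial state $v(i\xi+\beta)$. By (F3), (1) and $\sum_k1/\kappa_k\le n(1+\log n)$, its cost is at most

$$\frac{|p_\infty(i\xi+\beta)|^2}{2\beta}\le\frac{\|w(i\xi)\|^2}{2\beta}\prod_k\Big(1+\frac\beta{\kappa_k}\Big)^2\le\frac n{2\beta}\|w(i\xi)\|^2 .$$

Thus $y=e^{-\beta t}y_0$ has initial state $v(i\xi)$ and satisfies $\|y\|_\beta^2\le8\chi^{3/2}n^2\|w(i\xi)\|^2$.

*Step 3: The optimal input decays as well.* Let $u$ be optimal for $\hat S$ on $[0,R]$ with initial state $v(i\xi)$, and put $h=u-y$. In the norm induced by $\hat S$, the matrix $e^{2\beta Z}-I$ has norm at most $\sqrt\chi(e^{2\beta\omega}-1)\le1/2$. Testing the optimality condition (F1) with $e^{2\beta t}h$ therefore gives

$$\tfrac12\|h\|_\beta^2\le\tfrac32\|h\|_\beta\|y\|_\beta,\qquad\text{so}\qquad\|u\|_\beta\le4\|y\|_\beta .$$

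Follow $u$ until time $R-T_0$, and continue optimally on the infinite horizon. By Step 1,

$$\begin{aligned}(V_\infty-V_R)(v(i\xi))&\le V_\infty(\hat x(R-T_0))\le4\chi\int_{R-T_0}^R\|[u]\|^2\,\mathrm dt\\&\le512\,\chi^{5/2}n^2e^{-2\beta(R-T_0)}\|w(i\xi)\|^2 .\end{aligned}\tag{14}$$

*Step 4: Small gain.* By (F1), the MPC law equals the infinite-horizon feedback plus the perturbation

$$\epsilon(t)=\hat r^{-1}\hat b^\top\big(P(\infty)-P(T-t')\big)\hat x(t),$$

where $t'\in[0,\delta]$ is the time since the last optimization. The Cauchy–Schwarz inequality, the monotonicity of $P$, and $V_\infty(\hat b)\le\chi n$ give

$$|\epsilon(t)|^2\le\hat r^{-2}\chi n\,(V_\infty-V_R)(\hat x(t)).$$

The transfer function from $\epsilon$ to $\hat x$ is $v(s)/\tilde p(s)$. By (F3) and $\hat r\ge1$, we have $\hat r^2|\tilde p(i\xi)|^2\ge\|w(i\xi)\|^2$. By (14), the squared $L^2$ gain around the loop is thus at most

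$$512\,\chi^{7/2}n^3e^{-2\beta(R-T_0)} .$$

This is less than one if $R\ge C\sqrt\chi\,n\log(\chi n)$. The small-gain theorem then shows that every closed-loop solution $\hat x$ lies in $L^2(0,\infty)$. The closed loop is linear and periodic (time-invariant if $\delta=0$), so all solutions decay exponentially. $\square$
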